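\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage[top=3cm,bottom=2cm]{geometry}

\newcommand{\ep}{\varepsilon}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Wo}{\overset{\circ}{W}{}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Sharp Osgood Criterion on the Drift for Uniqueness in Multiphase Stefan-type Problems with Bounded Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The enthalpy formulation of the multiphase Stefan problem is considered in any dimension, with a bounded source and a first order term $c(x,t)\cdot Dv$. Given a concave modulus of continuity $\omega$, it is proved that weak solutions are unique for all bounded sources and all bounded drifts with spatial modulus $\omega$ if and only if $\int_0^1ds/\omega(s)=\infty$. If the integral converges, then for every enthalpy with a phase transition there are a time-dependent drift and data which admit two $C^\infty$ temperatures, although the principal part is the Laplacian. Sufficiency holds for leading coefficients which are measurable in space and have a time derivative in $L_1(0,T;L_\infty)$. For the Laplacian, uniqueness holds throughout the class of drifts with H\"older exponents $\alpha$ in space and $\gamma$ in time exactly when $\alpha=1$ or $\gamma\ge1/2$. Consequences are drawn for the optimal control of the source and for its finite difference approximation.
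\end{abstract}

{\bf Key words}: multiphase Stefan problem, singular PDE, non-uniqueness, Osgood condition, rough drift, optimal control, finite differences.

{\bf AMS subject classifications}: 35R35, 35A02, 35K65, 35R05, 80A22, 49J20, 65M12

\section{Introduction}

\subsection{Optimal Control Problem}

Fix $d\ge1$, a bounded Lipschitz domain $\Omega\subset\bb R^d$ and $T>0$. Write $D=\Omega\times(0,T]$, and let $S$ be its lateral boundary. We study the problem
\begin{equation}\label{PDE}
\frac{\partial\beta(v)}{\partial t}-\LL v\ni f\ \text{ in }D,\qquad v(\cdot,0)=\Phi,\qquad v|_S=0,
\end{equation}
where, with $Dv$ denoting the spatial gradient,
\begin{equation}\label{L}
\LL v=\sum_{i=1}^d\big(a_i(x,t)v_{x_i}+b_i(x,t)v\big)_{x_i}-c(x,t)\cdot Dv-r(x,t)v .
\end{equation}
The maximal monotone graph $\beta$ has $m\ge1$ jumps, at points $v^1<\dots<v^m$. Thus $\beta(v^j)$ is an interval of length $\nu_j>0$. On each component of $\bb R\setminus\{v^1,\dots,v^m\}$ the graph is a Lipschitz function with
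\begin{equation}\label{slopes}
0<\bar b\le\beta'\le\bar B .
\end{equation}
Physically, $v$ is the temperature, $\beta(v)$ the enthalpy, $v^j$ a transition temperature and $\nu_j$ its latent heat. We call $c$ the drift.

Abdulla and Cosgrove \cite{AC} treat the source $f$ as a control. Their \emph{Problem $\mathcal I$} is to minimize
\[
\mathscr J(f)=\|v(\cdot,T;f)-\Gamma\|^2_{L_2(\Omega)}\quad\text{over}\quad
\mathscr F^R=\{f:\ \|f\|_{L_\infty(D)}\le R\},
\]
for given $\Gamma\in L_2(\Omega)$ and $R>0$. Extending the work of Abdulla and Poggi \cite{AP} on $\LL=\Delta$, they show that an optimal control exists and that finite difference approximations converge. Both the definition of $\mathscr J$ and these results rest on uniqueness for \eqref{PDE}. One aim of \cite{AC} is to work with as little regularity of the coefficients as possible, and uniqueness is proved there when $a_i$, $b_i$ and $c$ are Lipschitz in $x$ and $a_i$ is differentiable in $t$.

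Uniqueness for the weak Stefan problem goes back to Oleinik \cite{Ol} and Kamenomostskaya \cite{Ka}; see also \cite{Fr,LSU} and, recently, \cite{PV}. Convection was included by Rulla \cite{Ru}, and the $L_1$ theory of degenerate equations was developed by Otto \cite{Ot}, Carrillo \cite{Ca}, and Blanchard and Porretta \cite{BP}, among others. That theory is built for convection in divergence form. Putting $c\cdot Dv$ in this form produces the term $v\dv c$, and so costs a derivative of $c$.

One would expect this cost to be an artifact of the method. The term $c\cdot Dv$ is of lower order, and it vanishes on the sets $\{v=v^j\}$, where the equation degenerates. For linear $\beta$, uniqueness holds with any bounded measurable drift \cite{LSU}, and counterexamples such as that of \cite{CL} need unbounded drifts. The a priori estimates of \cite{AC} also use only a bound on $|c|$.

We show that this expectation is false. The continuity required of $c$ is exactly the one required by the ordinary differential equation $\dot x=c(x,t)$, namely Osgood's condition \cite{Os}. In particular, the Lipschitz hypothesis on $c$ in \cite{AC} cannot be replaced by any H\"older condition with exponent below one. The Lipschitz hypotheses on $a_i$ and $b_i$, on the other hand, are not needed for uniqueness at all. We know of no earlier example of non-uniqueness for \eqref{PDE} in which $\LL$ is the Laplacian plus lower order terms with bounded coefficients.

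The mechanism is the following. Suppose that two solutions differ by $w\ge0$ in temperature and by $W\ge0$ in enthalpy, away from the boundary. For $\LL=\Delta-c\cdot D$ we have
\[
\frac{d}{dt}\int_\Omega W\,dx=\int_\Omega w\dv c\,dx .
\]
At the edge of a phase transition, a small source can decide what fraction of $W$ is stored as latent heat and what fraction appears as temperature. It can therefore make $w$ oscillate in phase with $\dv c$, however high the frequency. A drift of wavelength $\ep$ and amplitude $\omega(\ep)$ then amplifies $W$ at a rate of order $\omega(\ep)/\ep$. Using the dyadic wavelengths one after another, $W$ grows from zero in finite time when $\sum_n2^{-n}/\omega(2^{-n})<\infty$.

The use of increasing frequencies on consecutive time intervals comes from the counterexamples of Pli\'s \cite{Pl}, Miller \cite{Mi}, and Colombini, De Giorgi and Spagnolo \cite{CDS}. The closest analogue of our criterion is due to Del Santo and Prizzi \cite{DP}. They show that Osgood continuity in time of the \emph{leading} coefficients is the sharp condition for \emph{backward} uniqueness for linear parabolic equations. Our uniqueness proofs combine the duality method of \cite{Ol,Ka}, also used in \cite{AC}, with regularization of the coefficient at a variable scale, as in \cite{CDS}.

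\subsection{Weak Solution of the Singular PDE}

Function spaces are denoted as in \cite{LSU}. In particular, $W_\infty^{1,0}(D)$ consists of the bounded functions with bounded spatial gradient, $L_{\infty,1}(D)$ has the norm $\int_0^T\|\cdot\|_{L_\infty(\Omega)}dt$, and $\Wo_2^{1,1}(D)$ consists of the functions with $v,Dv,v_t\in L_2(D)$ and $v|_S=0$. At each time, put
\[
\EE_c(v,\psi)=\int_\Omega\Big[\sum_{i=1}^d(a_iv_{x_i}+b_iv)\psi_{x_i}+(c\cdot Dv)\psi+rv\psi\Big]dx .
\]
We use the notion of solution of \cite{AC}, for initial data satisfying \eqref{Phi} below.

\begin{definition}
A function $v\in\Wo_2^{1,1}(D)\cap L_\infty(D)$ is a \emph{weak solution} of \eqref{PDE} if there is a measurable function $B$, with $B\in\beta(v)$ a.e., such that
\[
\int_0^T\Big[\EE_c(v,\psi)-\int_\Omega(B\psi_t+f\psi)\,dx\Big]dt=\int_\Omega\beta(\Phi)\psi(x,0)\,dx
\]
for every $\psi\in\Wo_2^{1,1}(D)$ which vanishes at $t=T$.
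\end{definition}

The enthalpy $B$ is bounded, and $B_t\in L_2(0,T;W_2^{-1}(\Omega))$. We always take the representative which is weakly continuous in time with values in $L_2(\Omega)$. Then $B(\cdot,0)=\beta(\Phi)$, and
\begin{equation}\label{slice}
\Big[\int_\Omega B\psi\,dx\Big]_s^t=\int_s^t\Big[\int_\Omega(B\psi_\tau+f\psi)\,dx-\EE_c(v,\psi)\Big]d\tau
\end{equation}
for $0\le s<t\le T$ and $\psi\in\Wo_2^{1,1}(\Omega\times(s,t))$.

\subsection{Main Results}

The standing assumptions are that $\beta$ is as above and that
\begin{gather}
a_i,\,b_i,\,c,\,r,\,f\in L_\infty(D),\qquad a_i\ge a_0>0,\qquad\partial_ta_i\in L_{\infty,1}(D),\label{coef}\\
\Phi\in\Wo_2^1(\Omega)\cap L_\infty(\Omega),\qquad|\{\Phi=v^j\}|=0,\quad j=1,\dots,m.\label{Phi}
\end{gather}
By \eqref{Phi}, the initial temperature determines the initial enthalpy. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)>0$ for $s>0$. Osgood's condition is
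\begin{equation}\label{Osg}
\int_0^1\frac{ds}{\omega(s)}=\infty .
\end{equation}

\begin{theorem}\label{T1}
Let the modulus $\omega$ satisfy \eqref{Osg}, and suppose that for a.e.\ $t$
\begin{equation}\label{cmod}
|c(x,t)-c(y,t)|\le\omega(|x-y|),\qquad x,y\in\Omega .
\end{equation}
Then \eqref{PDE} has at most one weak solution.
\end{theorem}

The central result is the converse.

\begin{theorem}\label{T2}
Let the modulus $\omega$ violate \eqref{Osg}. For any $d$, $\Omega$, $T$ and $\beta$ as above, there are $t_*\in(0,T)$, a drift $c$, a source $f\in L_\infty(D)$ and an initial function $\Phi$ satisfying \eqref{Phi}, such that the following holds for $\LL=\Delta-c\cdot D$.
\begin{enumerate}[(a)]
\item The drift vanishes for $t\le t_*$, is smooth for $t>t_*$, and satisfies
\begin{equation}\label{parmod}
|c(x,t)-c(y,s)|\le\omega\big(|x-y|+|t-s|^{1/2}\big).
\end{equation}
\item Problem \eqref{PDE} has two weak solutions $v_1,v_2\in C^\infty(\overline D)$ with $v_1(\cdot,T)\ne v_2(\cdot,T)$. If $\beta$ is affine in each phase, then also $f\in C^\infty(\overline D)$.
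\item Suppose that one of the $v^j$ is $0$, and let $R>0$. Then one can arrange in addition that $f\in\mathscr F^R$, and that for $i=1,2$ there are controls $f_{i,n}\in\mathscr F^R$ converging to $f$ in $L_\infty(D)$, each of which has exactly one weak solution $v_{i,n}$. These solutions satisfy $v_{i,n}\to v_i$ uniformly and $v_{i,n}(\cdot,T)=v_i(\cdot,T)$.
\end{enumerate}
\end{theorem}

For example, a modulus equal to $s\log^q(1/s)$ near zero, $q\ge0$, guarantees uniqueness if and only if $q\le1$. The next theorem shows that regularity in time can replace regularity in space, and determines how much is needed in the H\"older scale.

\begin{theorem}\label{T3}
Let $\LL=\Delta-c\cdot D$ and $\alpha,\gamma\in[0,1]$. Consider the bounded measurable drifts which satisfy, for some $H$,
\[
|c(x,t)-c(y,t)|\le H|x-y|^\alpha,\qquad|c(x,t)-c(x,s)|\le H|t-s|^\gamma ,
\]
where a zero exponent imposes no condition. Uniqueness holds for all such drifts, and all $f$ and $\Phi$ as in \eqref{coef}, \eqref{Phi}, if and only if $\alpha=1$ or $\gamma\ge1/2$.
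\end{theorem}

The phenomenon does not require latent heat. With periodic boundary conditions it occurs for a uniformly parabolic equation with two heat capacities.

\begin{theorem}\label{T4}
In place of the graph above, let $\beta(y)=\rho_+y$ for $y\ge0$ and $\beta(y)=\rho_-y$ for $y\le0$, where $\rho_\pm>0$ and $\rho_+\ne\rho_-$. Let the modulus $\omega$ violate \eqref{Osg}. There are $T_0>0$, a drift $c$ satisfying \eqref{parmod}, and functions $f,v_1,v_2\in C^\infty(\bb R\times[0,T_0])$, all $2\pi$-periodic in $x$, such that
\[
\partial_t\beta(v_i)=\partial_x^2v_i-c\,\partial_xv_i+f,\qquad v_i(\cdot,0)=0,\qquad i=1,2,
\]
and $v_1<0<v_2$ for all $x$ and all $t\in(0,T_0]$.
\end{theorem}

Finally, we return to Problem $\mathcal I$. The discrete problems below are those of \cite[Section 1.3]{AC}, with the mesh condition imposed there.

\begin{corollary}\label{C}
\begin{enumerate}[(a)]
\item Suppose that $a_i,b_i\in W_\infty^{1,0}(D)$, and that $c$ satisfies \eqref{cmod} with an Osgood modulus. Then each control has exactly one state, Problem $\mathcal I$ has a solution, and the discrete problems converge with respect to functional and control in the sense of \cite[Theorem 5]{AC}.
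\item Suppose that $\omega$ violates \eqref{Osg} and that one of the $v^j$ is $0$. For every $R>0$ there are $\Phi$, $\Gamma$ and a drift satisfying \eqref{parmod} with the following properties for $\LL=\Delta-c\cdot D$. No choice of one state for each control makes $\mathscr J$ continuous on $\mathscr F^R$, even in the $L_\infty$ norm. Moreover, there are admissible discrete controls whose interpolations converge in $L_2(D)$ as the mesh is refined, while the interpolations of their discrete states do not.
\end{enumerate}
\end{corollary}

These criteria concern classes of drifts, not individual ones. For instance, Theorem~\ref{T3} gives uniqueness for $\Delta-c\cdot D$ with any bounded time-independent $c$. The example of Theorem~\ref{T2} uses the source to create a mushy region, an effect known since Atthey \cite{At}. We do not know whether uniqueness can fail for $\LL=\Delta-c\cdot D$ when $f\equiv0$.

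\section{Preliminary Results}

Let $v_1,v_2$ be weak solutions with the same data, and let $B_1,B_2$ be their enthalpies. Put $w=v_2-v_1$ and $W=B_2-B_1$. Then $W(\cdot,0)=0$, and by \eqref{slopes}
\[
w=zW\quad\text{with a measurable }z,\qquad0\le z\le1/\bar b .
\]

\begin{lemma}\label{dual}
Let $\tilde c\in W_\infty^{1,0}(D)$ be a vector field, let $p$ be a positive Lipschitz function on $\overline D$, and let $K\ge0$. Suppose that, for a.e.\ time,
\begin{equation}\label{weight}
p_t\le Kp,\qquad-\EE_{\tilde c}(\varphi,p)\le K\int_\Omega p\varphi\,dx\quad\text{for all }0\le\varphi\in\Wo_2^1(\Omega).
\end{equation}
Then, with $K'=(2+1/\bar b)K$, for all $0\le s<t\le T$,
\begin{equation}\label{L1}
\int_\Omega(p|W|)(x,t)\,dx\le e^{K'(t-s)}\Big[\int_\Omega(p|W|)(x,s)\,dx+\int_s^t\!\!\int_\Omega p\,|c-\tilde c|\,|Dw|\,dx\,d\tau\Big].
\end{equation}
\end{lemma}

\emph{Proof.} By mollifying $z$ and adding $1/n$, choose $z_n\in C^\infty(\overline D)$ with
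\[
1/n\le z_n\le1+1/\bar b,\qquad\|z_n-z\|_{L_2(D)}\le C/n .
\]
Take $\psi_0\in C_c^\infty(\Omega)$ with $|\psi_0|\le p(\cdot,t)$. On $\Omega\times(s,t)$ consider the backward problem
\begin{equation}\label{adj}
\int_\Omega\frac{\psi_\tau\varphi}{z_n}\,dx=\EE_{\tilde c}(\varphi,\psi)\quad\text{for all }\varphi\in\Wo_2^1(\Omega),\qquad\psi|_S=0,\quad\psi(\cdot,t)=\psi_0 .
\end{equation}
Integration by parts gives, with $b=(b_1,\dots,b_d)$,
\[
\EE_{\tilde c}(\varphi,\psi)=\int_\Omega\Big[\sum_ia_i\varphi_{x_i}\psi_{x_i}+\varphi\big((b-\tilde c)\cdot D\psi+(r-\dv\tilde c)\psi\big)\Big]dx .
\]
Take $\varphi=\psi_\tau$ in the Galerkin approximations of \eqref{adj}. The upper bound on $z_n$ and the inequalities of Cauchy and Poincar\'e yield
\[
\int_\Omega\frac{\psi_\tau^2}{z_n}\,dx-\frac d{d\tau}\int_\Omega\sum_ia_i\psi_{x_i}^2\,dx
\le\Big(C+\max_i\|\partial_\tau a_i(\cdot,\tau)\|_{L_\infty(\Omega)}\Big)\int_\Omega|D\psi|^2dx .
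\]
By \eqref{coef} and Gronwall's inequality, a weak limit of the approximations is a solution $\psi\in\Wo_2^{1,1}(\Omega\times(s,t))$ of \eqref{adj}, and
\begin{equation}\label{psit}
\int_s^t\!\!\int_\Omega\frac{\psi_\tau^2}{z_n}\,dx\,d\tau\le C
\end{equation}
with $C$ independent of $n$.

Next we show that $|\psi|\le\bar p:=e^{K'(t-\tau)}p$. By \eqref{weight}, $\bar p_\tau\le-(1+1/\bar b)K\bar p\le-z_nK\bar p$. Therefore, for $\varphi\ge0$,
\[
\int_\Omega\frac{\bar p_\tau\varphi}{z_n}\,dx\le-K\int_\Omega\bar p\varphi\,dx\le\EE_{\tilde c}(\varphi,\bar p).
\]
Subtract this from \eqref{adj} for $\pm\psi$, and take $\varphi=(\pm\psi-\bar p)^+$. We obtain
\[
\int_\Omega\frac{\varphi_\tau\varphi}{z_n}\,dx\ge\EE_{\tilde c}(\varphi,\varphi)\ge-C\int_\Omega\varphi^2dx .
\]
Since $z_n$ is smooth and positive, $Y(\tau)=\int_\Omega\varphi^2/z_n\,dx$ satisfies $Y'\ge-C_nY$. As $Y(t)=0$, it vanishes on $(s,t)$, which proves the bound.

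Now subtract the identities \eqref{slice} for the two solutions, and use \eqref{adj} with $\varphi=w=zW$:
\[
\Big[\int_\Omega W\psi\,dx\Big]_s^t=\int_s^t\!\!\int_\Omega\Big[W\,\frac{z_n-z}{z_n}\,\psi_\tau-\big((c-\tilde c)\cdot Dw\big)\psi\Big]dx\,d\tau .
\]
By \eqref{psit} and the boundedness of $W$, the first term on the right is at most $C\|(z_n-z)/\sqrt{z_n}\|_{L_2(D)}\le Cn^{-1/2}$ in absolute value. Use $|\psi|\le\bar p$, let $n\to\infty$, and take the supremum over $\psi_0$. This gives \eqref{L1}.\hfill$\square$

\medskip
For Theorem~\ref{T1} the weight $p=1$ suffices. For drifts which are regular only in time we need the following one.

\begin{lemma}\label{timeweight}
Let $c$ be bounded and measurable, with $|c(x,t)-c(x,s)|\le H|t-s|^{1/2}$. For every $\ep\in(0,1/2)$ there are $\tilde c,p\in C^\infty(\bb R^{d+1})$ such that
\[
\|\tilde c-c\|_{L_2(D)}\le C\ep^{1/2},\qquad\tfrac12\le p\le\tfrac32,\qquad|p_t|+|\Delta p+\dv(\tilde cp)|\le C\log(1/\ep),
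\]
where $C$ does not depend on $\ep$.
\end{lemma}

\emph{Proof.} Extend $c$ by zero outside $\Omega$, and by its values at $t=0$ and $t=T$ outside $[0,T]$. Mollify it in time at scale $\ep$. Then mollify it in space, at a scale so small that the result $\tilde c$ satisfies the first inequality. Let $X$ be the Banach algebra of continuous functions on $\bb R^{d+1}$ with finite norm
\[
\|F\|_X=\sup|F|+\sup_{x,\ t\ne s}\frac{|F(x,t)-F(x,s)|}{|t-s|^{1/2}} .
\]
All derivatives of $\tilde c$ are bounded. Moreover, $\|\tilde c\|_X\le C$ and $|\tilde c_t|\le C\ep^{-1/2}$, with $C$ independent of both scales.

Let $Z_s$ be the heat kernel on $\bb R^d$. For $\lambda>0$ and a vector field $F$, set
\[
(\mathcal KF)(\cdot,t)=\int_0^\infty e^{-\lambda s}DZ_s*F(\cdot,t+s)\,ds ,
\]
where the convolution includes the scalar product. Since $\|DZ_s\|_{L_1}=C_ds^{-1/2}$, this is a space-time convolution whose kernel has $L_1$ norm $C\lambda^{-1/2}$. Fix $\lambda$, independently of $\ep$, so that $p\mapsto\mathcal K(\tilde cp)$ has norm at most $1/3$ both in $X$ and in $L_\infty$. Then the equation $p=1+\mathcal K(\tilde cp)$ has a solution with $\|p-1\|_X\le1/2$.

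Take difference quotients in this equation, and absorb the highest order term by the $L_\infty$ bound $1/3$. This gives $|p_t|\le C\ep^{-1/2}$ and, by induction, the boundedness of all derivatives of $p$. Hence
\begin{equation}\label{peq}
p_t+\Delta p+\dv(\tilde cp)=\lambda(p-1).
\end{equation}
The field $F=\tilde cp$ satisfies $|F(x,t+s)-F(x,t)|\le C\min\{s^{1/2},s\ep^{-1/2}\}$. Integration by parts in $s$ gives
\[
p_t(\cdot,t)=-\int_0^\infty\partial_s\big(e^{-\lambda s}DZ_s\big)*\big(F(\cdot,t+s)-F(\cdot,t)\big)\,ds .
\]
Consequently
\[
|p_t|\le C\int_0^\infty e^{-\lambda s}\big(s^{-3/2}+\lambda s^{-1/2}\big)\min\{s^{1/2},s\ep^{-1/2}\}\,ds\le C\log(1/\ep).
\]
The remaining bound follows from \eqref{peq}.\hfill$\square$

\section{Estimates for the Oscillating Drift}

In this section $\omega$ is a modulus which violates \eqref{Osg}, and $\LL=\Delta-c\cdot D$. We construct the functions $w$ and $W$ which will be the differences of two temperatures and of their enthalpies.

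\begin{proposition}\label{osc}
Let $M>0$ and $0<\kappa\le1/2$. Let $\eta\ge0$ and $0\le\chi\le1$ be smooth functions on $\bb R^d$, bounded together with all their derivatives, with $\chi=1$ on $\supp\eta$. There are $T_0>0$, and a drift $c$ and a function $w$ on $\bb R^d\times(-\infty,T_0]$, such that the following holds for
\[
W(x,t)=\int_0^t\LL w(x,\tau)\,d\tau .
\]
\begin{enumerate}[(i)]
\item The drift satisfies \eqref{parmod} and is smooth for $t>0$. It vanishes for $t\le0$ and for $x\notin\supp\chi$.
\item The functions $w$, $W$, $\LL w$ and $\LL W$ are of class $C^\infty$. They vanish for $t\le0$ and for $x\notin\supp\eta$.
\item There are positive functions $A(t)$ and $k(t)$ on $(0,T_0]$, with $k(t)\to\infty$ as $t\downarrow0$, such that, with $\bar A(t)=\int_0^tA\,d\tau$,
\begin{gather}
\frac{MA}{ek}\le\bar A\le tA,\qquad|w-A\eta|\le\kappa A\eta,\label{est1}\\
\big|W-MA\eta-\bar A\Delta\eta\big|\le2A\Big(2\kappa\eta+\frac{3|D\eta|}k+\frac{|\Delta\eta|}{k^2}\Big).\label{est2}
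\end{gather}
\end{enumerate}
If $\eta=\chi=1$, then $c$, $w$ and $W$ are $2\pi$-periodic in $x_1$.
\end{proposition}

\emph{Proof. Step 1: the scales.} Fix $g\in C^\infty(\bb R)$ of period $1/4$ which vanishes near $0$, with $0\le g\le1$ and $q:=\int_0^1g^2ds>0$. Because of the period,
\begin{equation}\label{mean}
\int_0^1g(s)e^{2\pi is}ds=\int_0^1g(s)^2e^{4\pi is}ds=0 .
\end{equation}
Put $k_n=2^n$ and $\mu_n=\delta\,\omega(1/k_n)$. The constant $\delta>0$ depends only on $g$ and $\chi$, and is fixed in Step 2. Since $\omega$ is nondecreasing,
\[
\sum_{n\ge0}\frac1{\mu_nk_n}\le\frac2\delta\int_0^1\frac{ds}{\omega(s)}<\infty .
\]
We can therefore choose $G_n\ge1$ with $G_n\to\infty$ and $\sum_nG_n/(\mu_nk_n)<\infty$. Define
\[
\ell_n=\frac{2MG_n}{\kappa q\mu_nk_n},\qquad t_n=\sum_{i\ge n}\ell_i,\qquad I_n=(t_{n+1},t_n],\qquad\sigma_n=\frac{\lceil\ell_nk_n^2\rceil}{\ell_n}.
\]
Take $n_0\ge0$ so large that $\mu_n\le1$ and $2Mk_n\ge1$ for $n\ge n_0$, and set $T_0=t_{n_0}$. For these $n$,
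\begin{equation}\label{scales}
\ell_n\ge2M/k_n,\qquad k_n^2\le\sigma_n\le2k_n^2,\qquad\sigma_n\ell_n\in\bb N .
\end{equation}
For $t\in I_n$ write
\[
k=k(t)=k_n,\qquad\mu=\mu_n,\qquad s=\sigma_n(t-t_{n+1}),\qquad g=g(s),\qquad\vartheta=kx_1-2\pi s .
\]
With $e_1$ the first coordinate vector, define on $0<t\le T_0$
\begin{equation}\label{ansatz}
c=\mu\chi g\sin\vartheta\;e_1,\qquad w=A(t)\,\eta\,(1+\kappa g\cos\vartheta),\qquad A'=\frac{\kappa\mu k}{2M}g^2A,\quad A(T_0)=1 .
\end{equation}
Set $c=0$ and $w=0$ for $t\le0$. The factor $g$ vanishes near both ends of each $I_n$, so $c$, $w$ and $A$ are smooth for $t>0$.

\emph{Step 2: regularity.} Let $c^{(n)}$ equal $c$ for $t\in I_n$ and zero at other times. This field is smooth, and
\[
|c^{(n)}|\le\mu_n,\qquad|Dc^{(n)}|\le C\mu_nk_n,\qquad|\partial_tc^{(n)}|\le C\mu_nk_n^2,
\]
with $C$ depending only on $g$ and $\chi$. Consider two points $(x,t)$ and $(x',t')$, and let $\varrho=|x-x'|+|t-t'|^{1/2}$. The increment of $c^{(n)}$ between them is at most
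\[
C_1\mu_n\min\{1,k_n\varrho\}\le C_1\delta\,\omega(\varrho),
\]
because $\omega$ is concave and nondecreasing. At most two of the fields $c^{(n)}$ contribute to the increment of $c$. The choice $\delta=1/(2C_1)$ proves (i).

By the definition of $\ell_n$, we have $A(t_n)=e^{G_n}A(t_{n+1})$. Since $A$ is nondecreasing and $G_n\to\infty$, it follows that $A=O(k_n^{-N})$ on $I_n$ for every $N$. On $I_n$, each derivative of $c$, $g$, $e^{i\vartheta}$ and $A'/A$ is bounded by a constant times a power of $k_n$. Hence every derivative of $w$ and of $\LL w$ is $O(k(t)^{-N})$ for every $N$, uniformly in $x$. Since $k(t)$ is nonincreasing, the same is true of $W$, and then of $\LL W$. This proves (ii).

\emph{Step 3: proof of \eqref{est1}.} Only the lower bound on $\bar A$ needs an argument. Let $t\in I_n$. By \eqref{scales}, $\ell_{n+1}\ge M/k_n$, so the interval $(t-M/k_n,t]$ lies in $I_{n+1}\cup I_n$. There $A'/A\le k_n/M$, and so $A\ge A(t)/e$. Integration over this interval gives the bound.

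\emph{Step 4: proof of \eqref{est2}.} Since $\chi=1$ on $\supp\eta$, \eqref{ansatz} gives
\begin{align*}
\Delta w&=A\big[\Delta\eta+\kappa(\Delta\eta-k^2\eta)g\cos\vartheta-2\kappa k\eta_{x_1}g\sin\vartheta\big],\\
-c\cdot Dw&=A\big[\kappa\mu k\eta g^2\sin^2\vartheta-\mu\eta_{x_1}g\sin\vartheta\,(1+\kappa g\cos\vartheta)\big].
\end{align*}
Write $\sin^2\vartheta=\frac12(1-\cos2\vartheta)$ and use the equation for $A$. Then
\begin{equation}\label{Lw}
\LL w=MA'\eta+A\Delta\eta+AQ,
\end{equation}
where
\[
Q=\kappa(\Delta\eta-k^2\eta)g\cos\vartheta-(2\kappa k+\mu)\eta_{x_1}g\sin\vartheta-\tfrac12\kappa\mu g^2\big(k\eta\cos2\vartheta+\eta_{x_1}\sin2\vartheta\big).
\]
Since $\mu\le1\le k$ and $\kappa\le1/2$, we have $|Q|\le2\kappa k^2\eta+3k|D\eta|+|\Delta\eta|$.

Fix $x$. On $I_n$, the function $Q$ is periodic in $t$ with period $1/\sigma_n\le k_n^{-2}$, and it has mean zero by \eqref{mean}. The interval $I_n$ consists of a whole number of periods. Define $P(x,t)=\int_{t_{n+1}}^tQ\,d\tau$ for $t\in I_n$. Then $P$ vanishes at every $t_n$, it is a primitive of $Q$ on all of $(0,T_0]$, and
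\[
|P(x,\tau)|\le2\kappa\eta+\frac{3|D\eta|}{k(t)}+\frac{|\Delta\eta|}{k(t)^2}\qquad\text{for }0<\tau\le t .
\]
As $A(0+)=0$ and $A'\ge0$,
\[
\Big|\int_0^tAQ\,d\tau\Big|=\Big|A(t)P(x,t)-\int_0^tA'P\,d\tau\Big|\le2A(t)\sup_{0<\tau\le t}|P(x,\tau)| .
\]
Integrating \eqref{Lw} over $(0,t)$, we obtain \eqref{est2}.\hfill$\square$

\begin{corollary}\label{domin}
Let $O\subset\bb R^d$ be open and nonempty. There are $T_0>0$ and $c$, $w$, $W$ as in Proposition~\ref{osc}, all vanishing for $x$ outside a compact subset of $O$, such that
\begin{equation}\label{key}
W_t=\LL w,\qquad0\le\bar Bw\le W,\qquad w(\cdot,t)\not\equiv0\quad\text{for }0<t\le T_0 .
\end{equation}
\end{corollary}

\emph{Proof.} Choose a ball $\{|x-x_0|<R_0\}$ with closure in $O$, and a cutoff $\chi\in C_c^\infty(O)$ equal to $1$ on it. Let $\eta=e^{-\phi}$ in the ball, where $\phi=(R_0^2-|x-x_0|^2)^{-1}$, and let $\eta=0$ outside. In the ball put $E=|\Delta\eta|+|D\eta|^2/\eta$.

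We have $\Delta\eta=(|D\phi|^2-\Delta\phi)\eta$, and $\Delta\phi/|D\phi|^2\to0$ at the boundary of the ball. So $E\le3\Delta\eta$ near that boundary. Away from it, $\eta$ has a positive lower bound. Thus, for some $C_0\ge0$,
\[
\Delta\eta\ge\tfrac13E-C_0\eta\quad\text{throughout the ball}.
\]
Apply Proposition~\ref{osc} with $\kappa=1/2$ and $M=5+\frac32\bar B$. Since $3|D\eta|/k\le\eta+\frac94k^{-2}|D\eta|^2/\eta$, the right side of \eqref{est2} is at most $A(4\eta+6k^{-2}E)$. Together with \eqref{est1}, this gives
\[
W\ge(M-4-C_0t)A\eta+\Big(\frac M{3ek}-\frac6{k^2}\Big)AE .
\]
After decreasing $T_0$, we have $C_0t\le1$ and the last coefficient is nonnegative. Hence $W\ge\frac32\bar BA\eta$, while $\frac12A\eta\le w\le\frac32A\eta$. Outside the ball both functions vanish.\hfill$\square$

\section{Proofs of the Main Results}

\emph{Proof of Theorem~\ref{T1}.} Let $w$ and $W$ be as in Section 2, and put
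\[
y(t)=\|W(\cdot,t)\|_{L_1(\Omega)},\qquad\Theta(t)=t+\int_0^t\|Dw\|_{L_1(\Omega)}\,d\tau .
\]
For $0<\ep\le1$ let $L=\omega(\ep)/\ep$, so that $L\ge\omega(1)$. Define, for each component,
\[
\tilde c_i(x,t)=\inf_{x'\in\Omega}\big\{c_i(x',t)+L|x-x'|\big\}.
\]
This function is measurable, since a countable dense set of points $x'$ suffices, and it is $L$-Lipschitz in $x$. By concavity, $\omega(s)\le\omega(\ep)+Ls$ for all $s\ge0$. Hence $c_i-\omega(\ep)\le\tilde c_i\le c_i$.

Since $-\EE_{\tilde c}(\varphi,1)=\int_\Omega(\dv\tilde c-r)\varphi\,dx$, Lemma~\ref{dual} applies with $p=1$ and $K=dL+\|r\|_{L_\infty(D)}$. With $C$ independent of $\ep$, we get
\[
y(t)\le e^{CL(t-s)}\Big[y(s)+\sqrt d\,\omega(\ep)\big(\Theta(t)-\Theta(s)\big)\Big].
\]
Set $\Lambda=e^C(1+\sqrt d)\ge2$. Then
\begin{equation}\label{step}
y(s)\le\ep\quad\text{and}\quad0\le\Theta(t)-\Theta(s)\le\frac\ep{\omega(\ep)}\qquad\Longrightarrow\qquad y(t)\le\Lambda\ep .
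\end{equation}
Let $\ep_i=\Lambda^{-i}$. Since $\int_{\ep_i}^{\ep_{i-1}}ds/\omega(s)\le\Lambda\ep_i/\omega(\ep_i)$, the series $\sum_i\ep_i/\omega(\ep_i)$ diverges by \eqref{Osg}. Given $n$, choose $N$ with
\[
\sum_{i=n+1}^N\frac{\ep_i}{\omega(\ep_i)}\ge\Theta(T).
\]
The function $\Theta$ is continuous and strictly increasing, and $y(0)=0\le\ep_N$. Apply \eqref{step} on consecutive time intervals with $\ep=\ep_N,\ep_{N-1},\dots,\ep_{n+1}$, stopping when $T$ is reached. This gives $y\le\ep_n$ on $[0,T]$. As $n$ is arbitrary, $W=0$, and therefore $w=zW=0$.\hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{T2}.} Choose $j$ with $|v^j|$ minimal, and write $\beta(v^j)=[\beta^+-\nu_j,\beta^+]$. For small $y>0$ put $\hat\beta(y)=\beta(v^j+y)-\beta^+$, and let $\hat\beta(0)=0$. This is a Lipschitz function with $0\le\hat\beta(y)\le\bar By$.

If $v^j=0$, let $O=\Omega$ and $V=0$. Otherwise, let $O$ be an open ball with closure in $\Omega$, and let $V=v^j\xi$. Here $\xi\in C_c^\infty(\Omega)$, $0\le\xi\le1$, and $\xi=1$ exactly on $\overline O$. In both cases $V=v^j$ in $O$, and $V$ takes no transition value in $\Omega\setminus\overline O$. Let $\zeta\in C^\infty(\bb R^d)$ be positive in $O$ and zero elsewhere.

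Take $T_0$, $c$, $w$, $W$ from Corollary~\ref{domin}. Choose $t_*\in(0,T)$ with $T-t_*\le T_0$, and translate $c$, $w$, $W$ in time so that they start at $t_*$. This gives (a). Let $\theta(t)\ge0$ be smooth, with $\theta(0)=1$ and $\theta=0$ for $t\ge t_*$. For small $\ep>0$ define
\[
\Phi=V+\ep\zeta,\qquad v_1=V+\ep\theta\zeta,\qquad v_2=v_1+\ep w .
\]
These functions are smooth, $v_1$ and $v_2$ vanish on $S$, and $v_1(\cdot,T)\ne v_2(\cdot,T)$. The function $\Phi$ takes a transition value only on the null set $\Omega\cap\partial O$, so \eqref{Phi} holds. Define the enthalpies by
\[
B_2=\beta^++\hat\beta(\ep\theta\zeta+\ep w),\qquad B_1=B_2-\ep W\qquad\text{for }x\in O,
\]
and by $B_1=B_2=\beta(V)$ for $x\in\Omega\setminus\overline O$.

Clearly $B_2\in\beta(v_2)$. The two pairs $(v_i,B_i)$ coincide unless $x\in O$ and $t>t_*$. At such points $v_1=v^j$, and \eqref{key} gives
\[
\beta^+-\ep\max W\le B_1=\beta^++\hat\beta(\ep w)-\ep W\le\beta^++\ep(\bar Bw-W)\le\beta^+ .
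\]
Thus $B_1\in\beta(v_1)$ once $\ep\max W\le\nu_j$.

Both enthalpies are Lipschitz in $t$, uniformly in $x$, and equal $\beta(\Phi)$ at $t=0$. Since $W_t=\LL w$,
\[
f:=\partial_tB_2-\LL v_2=\partial_tB_1-\LL v_1 .
\]
This function is bounded, and integration by parts shows that $v_1$ and $v_2$ are both weak solutions. Since $c\cdot DV=0$ and $c\,\theta=0$, we have
\[
f=\partial_t\hat\beta(\ep\theta\zeta+\ep w)-\Delta V-\ep\theta\Delta\zeta-\ep\LL w ,
\]
which is smooth when $\hat\beta$ is linear. This proves (b).

For (c) we have $v^j=0$, $O=\Omega$ and $V=0$. Let $\pi_n(t)$ be a smooth cutoff with $0\le\pi_n\le1$ and $|\pi_n'|\le2n$, equal to $0$ for $t\le t_*+1/n$ and to $1$ for $t\ge t_*+2/n$. For $n>2/(T-t_*)$ put
\begin{align*}
v_{1,n}&=v_1,&B_{1,n}&=\beta^++\hat\beta(\ep\theta\zeta)+\pi_n\big(\hat\beta(\ep w)-\ep W\big),\\
v_{2,n}&=v_1+\ep\pi_nw,&B_{2,n}&=\beta^++\hat\beta(\ep\theta\zeta+\ep\pi_nw).
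\end{align*}
Then $B_{i,n}\in\beta(v_{i,n})$, so $v_{i,n}$ is a weak solution with source $f_{i,n}=\partial_tB_{i,n}-\LL v_{i,n}$. Also $v_{i,n}\to v_i$ uniformly, and $v_{i,n}(\cdot,T)=v_i(\cdot,T)$.

The source $f_{i,n}$ vanishes for $t_*<t<t_*+1/n$, and it equals $f$ outside the interval $t_*<t<t_*+2/n$. Inside this interval,
\[
|f_{i,n}|+|f|\le C\ep\big(n|w|+n|W|+|w_t|+|\LL w|\big).
\]
The right side tends to zero uniformly, because $w$, $W$ and $\LL w$ vanish to infinite order at $t_*$. So $f_{i,n}\to f$ in $L_\infty(D)$. All these sources are bounded by $C\ep$, with $C$ independent of $n$, and hence lie in $\mathscr F^R$ for small $\ep$.

It remains to show that any weak solution $v$ with source $f_{i,n}$ equals $v_{i,n}$. Let $B$ be its enthalpy. Let $\tilde c$ equal $c$ for $t>t_*+1/n$ and zero before that time, so that $\tilde c\in W_\infty^{1,0}(D)$. Lemma~\ref{dual} with $p=1$ gives $B=B_{i,n}$ and $v=v_{i,n}$ up to time $t_*$. In particular, $v(\cdot,t_*)=0$.

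Put $\Psi(y)=\int_0^y\beta(s)\,ds$. Since $v_t=0$ a.e.\ on each level set of $v$, we have $Bv_t=\partial_t\Psi(v)$ a.e. By \eqref{slopes}, $Bv-\Psi(v)\ge\frac{\bar b}2v^2$. Taking $\psi=v$ in \eqref{slice}, we find for a.e.\ $t\in(t_*,t_*+1/n)$ that
\[
\frac{\bar b}2\int_\Omega v^2(x,t)\,dx\le-\int_{t_*}^t\!\int_\Omega\big(|Dv|^2+v\,c\cdot Dv\big)dx\,d\tau\le\frac{\|c\|^2_{L_\infty(D)}}4\int_{t_*}^t\!\int_\Omega v^2dx\,d\tau .
\]
By Gronwall's inequality, $v=0$ on this interval. Then \eqref{slice} shows that $B$ is constant in time there, so $B=B_{i,n}$ at time $t_*+1/n$. A second application of Lemma~\ref{dual} extends the equality up to $T$.\hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{T3}.} If $\alpha=1$, Theorem~\ref{T1} applies. If $\alpha<1$ and $\gamma<1/2$, apply Theorem~\ref{T2} with $\omega(s)=s^{\alpha'}$, where $\max\{\alpha,2\gamma\}<\alpha'<1$.

Let $\gamma\ge1/2$, and let $w$ and $W$ be as in Section 2. Take $\tilde c$ and $p$ from Lemma~\ref{timeweight}. For the present operator,
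\[
-\EE_{\tilde c}(\varphi,p)=\int_\Omega\big(\Delta p+\dv(\tilde cp)\big)\varphi\,dx ,
\]
so \eqref{weight} holds with $K=C\log(1/\ep)$. If $W(\cdot,s)=0$, then \eqref{L1} gives
\[
\|W(\cdot,t)\|_{L_1(\Omega)}\le C\ep^{1/2-C_2(t-s)}\|Dw\|_{L_2(D)},
\]
with $C$ and $C_2$ independent of $\ep$, $s$ and $t$. Letting $\ep\to0$, we obtain $W(\cdot,t)=0$ whenever $0\le t-s\le1/(4C_2)$. Starting from $s=0$, finitely many such steps cover $[0,T]$.\hfill$\square$

\medskip
\emph{Proof of Theorem~\ref{T4}.} Apply Proposition~\ref{osc} with $d=1$, $\eta=\chi=1$ and $M=(\rho_++\rho_-)/2$. By \eqref{est1} and \eqref{est2}, $|w-A|\le\kappa A$ and $|W-MA|\le4\kappa A$. If $\kappa$ is small, then $W$ lies strictly between $\rho_-w$ and $\rho_+w$ for $t>0$. Hence, for $t>0$,
\[
v_1:=\frac{W-\rho_+w}{\rho_+-\rho_-}<0,\qquad v_2:=\frac{W-\rho_-w}{\rho_+-\rho_-}>0 .
\]
These functions vanish at $t=0$, and they satisfy $v_2-v_1=w$ and $\beta(v_2)-\beta(v_1)=\rho_+v_2-\rho_-v_1=W$. Since $W_t=\LL w$, both solve the equation with $f=\rho_-\partial_tv_1-\LL v_1$. This source is smooth by Proposition~\ref{osc}(ii).\hfill$\square$

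\medskip
\emph{Proof of Corollary~\ref{C}.} This is the only proof which depends on \cite{AC}. We use the following compactness statement, which is established in \cite[Lemma 7, Theorems 12 and 13, and the proof of Theorem 15]{AC}.
\begin{quote}
Let $a_i,b_i\in W_\infty^{1,0}(D)$. Suppose that the mesh tends to zero, and that discrete controls bounded by $R$ have interpolations converging weakly in $L_2(D)$ to $f$. Then the multilinear interpolations of the discrete states are bounded in $W_2^{1,1}(D)\cap L_\infty(D)$, and each of their weak limit points is a weak solution with source $f$.
\end{quote}
Although $c\in W_\infty^{1,0}(D)$ is a standing hypothesis in \cite{AC}, these proofs use only that $c$ is bounded and measurable. The derivatives of $c$ enter that paper only through its uniqueness result, \cite[Proposition 8]{AC}. With Theorem~\ref{T1} in place of that proposition, the proofs of \cite[Theorems 4, 5 and 15, Corollary 16]{AC} apply unchanged. This gives (a).

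For (b), take the data of Theorem~\ref{T2}(c), and let $\Gamma=v_1(\cdot,T)$. The states of the controls $f_{i,n}$ are unique, so under any selection of states
\[
\mathscr J(f_{1,n})=0,\qquad\mathscr J(f_{2,n})=\|v_2(\cdot,T)-v_1(\cdot,T)\|^2_{L_2(\Omega)}>0 .
\]
Both sequences tend to $f$ in $L_\infty(D)$. Hence $\mathscr J$ is discontinuous at $f$.

Finally, discretize each $f_{i,n}$ by cell averages. The interpolated controls converge to $f_{i,n}$ in $L_2(D)$ as the mesh is refined. By the compactness statement and uniqueness, the interpolated states converge to $v_{i,n}$ in $L_2(D)$. Take $i=1$ for odd $n$ and $i=2$ for even $n$. For each $n$, choose a mesh of size less than $1/n$ for which both errors are less than $1/n$. The resulting discrete controls converge to $f$, while their states have the two distinct limit points $v_1$ and $v_2$.\hfill$\square$

\end{document}
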